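\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tcolorbox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bh}{\bm{h}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\Risk}{Risk}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Honesty Is Cheap, but Not Free:\\ Optimal Rates for Owner-Assisted Scoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

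\begin{document}
\maketitle

\begin{abstract}
We consider an owner of $n$ items who knows their true scores, and a decision maker who sees only noisy reviews. Su's Isotonic Mechanism asks the owner for a ranking, makes honesty optimal for every nondecreasing convex utility, and lowers the total squared error from order $n$ to order $n^{1/3}$. We determine how far this can be improved when the true scores are sampled from a distribution whose quantile function has $\beta\ge2$ derivatives. The optimal error of a truthful mechanism is, up to constants,
\[
n^{3/(5\beta+5)}.
\]
It is attained by a mechanism that asks only for a ranking and is exactly truthful under Su's original assumptions. The matching lower bound holds whatever the owner is asked about her items. If the true ranking were available without regard to incentives, the optimal error would be $n^{1/(2\beta+1)}$. Thus truthfulness leaves the exponent unchanged at $\beta=2$ and strictly increases it for every integer $\beta\ge3$. Mechanisms that preserve majorization, as the Isotonic Mechanism does, cannot go below $n^{1/5}$ for any $\beta$.
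\end{abstract}

\section{Introduction}

Items are often graded by reviewers who know less about them than their owner does. Conference peer review is a prominent example. An author with many submissions can usually say which are the better ones, but she has every reason to overstate how good they are. A scoring rule that uses her knowledge must therefore give her a reason to be honest.

The Isotonic Mechanism of Su \cite{su21} does this by asking for a ranking and projecting the review scores onto the vectors consistent with it. The true ranking is an optimal report for every additive, nondecreasing, convex utility and every exchangeable noise distribution. When the $n$ true scores lie in a bounded interval and the noise is Gaussian, the total squared error is $O(n^{1/3})$. Later work gives two senses in which this is optimal. Among mechanisms that project onto a reported set, none can truthfully elicit a finer partition than the rankings \cite{su22}. And over all bounded score vectors, no estimator that is given the ranking has a better rate \cite{ysf}.

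Neither result settles the natural case in which the true scores are a sample from a smooth distribution. The sorted scores then lie close to a smooth curve, which the Isotonic Mechanism does not exploit. A statistician would smooth the reviews along the ranking, but the usual methods conflict with incentives. To use more than two derivatives, a kernel must take negative values, and a negative weight rewards the owner for misordering some pairs. It is unclear in advance whether incentives rule out such methods or can be repaired at no cost.

We show that they can be repaired, at a cost that we determine exactly. The table gives the exponent of $n$ in the worst-case total squared error when the quantile function has $\beta$ derivatives. For each of the last three rows we prove matching upper and lower bounds, with no logarithmic gap.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\beta=2$ & $\beta=3$ & $\beta=5$ & general $\beta\ge2$\\
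\midrule
Isotonic Mechanism & $1/3$ & $1/3$ & $1/3$ & $1/3$\\
Best majorization-preserving mechanism & $1/5$ & $1/5$ & $1/5$ & $1/5$\\
Best truthful mechanism & $1/5$ & $3/20$ & $1/10$ & $3/(5\beta+5)$\\
Best estimator given the true ranking & $1/5$ & $1/7$ & $1/11$ & $1/(2\beta+1)$\\
\bottomrule
\end{tabular}
\end{center}

Our mechanism smooths with nonnegative weights and then corrects the bias. The correction alone could be manipulated, so we attach to it a quadratic scoring rule that is paid in score points. A held-out half of the reviews centers this payment, so that an honest owner receives almost nothing from it. The exponent comes from balancing the variance of the smoother against the variance of the payment. The lower bound shows that every truthful mechanism faces the same balance. From an arbitrary mechanism with error $\rho$ we extract a kernel whose squared norm is $O(\rho)$ and whose negative part is pointwise $O(\sqrt\rho)$. Such a kernel cannot cancel its own second moment unless $\rho$ is large.

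Other extensions of the Isotonic Mechanism treat exponential families \cite{ysf}, overlapping ownership \cite{wu}, and award selection \cite{wen}. To our knowledge, none gives a rate that is changed by the incentive constraint under the assumptions of \cite{su21}. Several of our ingredients are classical. The truthfulness proof uses the coupling of \cite{su21}. Combining smoothing with isotonic regression was studied by Mammen \cite{mammen}, and Bernstein regression by Tenbusch \cite{tenbusch}, among others. The limitation of nonnegative weights to second-order accuracy is familiar from Korovkin's theory \cite{korovkin} and from kernel estimation \cite{bartlett}. For quadratic scoring rules see \cite{savage}, and for creating incentives by linking many decisions see \cite{js,frankel}. The lower bound combines the envelope and monotonicity conditions of mechanism design \cite{ms,rochet} with the arguments behind the van Trees and Bhattacharyya inequalities \cite{gl,bhat}.

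\section{Methodology}\label{sec:method}

This section defines the mechanisms, states their guarantees and the lower bound, and then gives the proofs.

There are $n\ge2$ items with true scores $\bR=(R_1,\dots,R_n)$ and review scores $\by=\bR+\bz$. Before seeing $\by$, the owner reports a ranking $\pi$, in which $\pi(1)$ is claimed to be the best item. We write $\|\cdot\|$ for the Euclidean norm and $\bv^+$ for the projection of $\bv$ onto the nonincreasing vectors. For functions on $[0,1]$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $L^2$ inner product and norm, and $\I g(u)=\int_0^ug$. A vector $(x_1,\dots,x_k)$ is identified with the step function $x$ that equals $x_i$ on $(\frac{i-1}k,\frac ik]$.

Each of our mechanisms computes a \emph{cumulative score} $S:[0,1]\to\R$ with $S(0)=0$, and outputs
\begin{equation}\label{eq:out}
\widehat R_{\pi(i)}=v_i^+,\qquad\text{where } v_i=n\left[S\left(\tfrac in\right)-S\left(\tfrac{i-1}n\right)\right].
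\end{equation}
If $x=(y_{\pi(1)},\dots,y_{\pi(n)})$, the choice $S=\I x$ gives the Isotonic Mechanism. Let
\[
B_mX(u)=\sum_{j=0}^m\binom mj u^j(1-u)^{m-j}X(j/m)
\]
be the Bernstein operator. The \emph{Bernstein Mechanism} uses the same $x$ and takes $S=B_m\I x$ with $m=\lceil n^{2/5}\rceil$.

For $\beta\ge3$ we correct the bias of $B_m$. Put
\[
N=\lceil n^{1/(2\beta+2)}\rceil,\qquad m=\lceil N^{12/5}\rceil .
\]
Let $\V$ be the space of $C^{\beta-2}$ splines of degree at most $\beta-1$ on $N$ equal subintervals of $[0,1]$. It has dimension $N+\beta-1$. Let $P$ be the orthogonal projection onto $\V$. Equivalence of norms on polynomials, applied on each subinterval, gives a constant $C_0=C_0(\beta)$ such that
\begin{equation}\label{eq:inverse}
\|g'\|_\infty\le C_0N^{3/2}\|g\|_2,\qquad \|g^{(j)}\|_2\le C_0N^j\|g\|_2\qquad(g\in\V,\ j=1,2).
\end{equation}
Set $\lambda=C_0^2N^3/m$. For $0<u\le1$, define $\psi_u\in\V$ by
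\begin{equation}\label{eq:psi}
2\lambda u\,\langle\psi_u,g\rangle=\I g(u)-B_m\I g(u)\qquad\text{for all }g\in\V.
\end{equation}
Finally, let
\[
\Psi(x)=\max\left\{2\langle x,g\rangle-\|g\|_2^2:\ g\in\V\text{ nonincreasing}\right\}.
\]

\begin{tcolorbox}[boxrule=0.5pt]
After receiving $\pi$, the \emph{Corrected Bernstein Mechanism} holds out $\lfloor n/2\rfloor$ items chosen uniformly at random. Let $\widehat\mu$ be the average of $y_i^2-\sigma^2$ over these items, where $\sigma^2$ is the nominal noise variance. Let $x$ list the review scores of the remaining items in the reported order. The mechanism scores all $n$ items by \eqref{eq:out}, with $S(0)=0$ and
\begin{equation}\label{eq:S}
S(u)=B_m\I x(u)+\lambda u\left[\Psi(x+\psi_u)-\|\psi_u\|_2^2-\widehat\mu\right].
\end{equation}
\end{tcolorbox}

Each value of $S$ requires one convex program of dimension $N+\beta-1$. To interpret \eqref{eq:S}, suppose that $Px+\psi_u$ is nonincreasing. Then $\Psi(x+\psi_u)=\|Px+\psi_u\|_2^2$, and \eqref{eq:psi} gives
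\begin{equation}\label{eq:three}
S(u)=B_m\I x(u)+\big[\I Px(u)-B_m\I Px(u)\big]+\lambda u\big[\|Px\|_2^2-\widehat\mu\big].
\end{equation}
The three terms are the smoother, its bias correction, and the payment. For an honest owner, $\|Px\|_2^2$ and $\widehat\mu$ estimate the same second moment, so the payment is small.

\subsection{Optimality}

Truthfulness requires only the three assumptions of \cite{su21}.

\begin{assumption}\label{a:util}
The owner maximizes $\E\sum_iU(\widehat R_i)$ for a nondecreasing convex function $U$, and these expectations exist.
\end{assumption}
\begin{assumption}\label{a:know}
The owner knows a ranking $\pi^\star$ with $R_{\pi^\star(1)}\ge\dots\ge R_{\pi^\star(n)}$.
\end{assumption}
\begin{assumption}\label{a:noise}
The noise vector $\bz$ is exchangeable.
\end{assumption}

\begin{theorem}\label{t:truth}
Under Assumptions \ref{a:util}--\ref{a:noise}, for every $\bR\in\R^n$, reporting $\pi^\star$ is optimal in both the Bernstein Mechanism and the Corrected Bernstein Mechanism.
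\end{theorem}

In particular, honesty does not depend on smoothness or on a correct value of $\sigma$. These matter only for accuracy. Fix an integer $\beta\ge2$ and a number $L\ge2$. With $\|Q\|_{H^\beta}^2=\sum_{j=0}^\beta\|Q^{(j)}\|_2^2$, let
\[
\Q_\beta=\left\{Q\in H^\beta(0,1):\ \|Q\|_{H^\beta}\le L,\ Q'\ge\tfrac12\right\}.
\]

\begin{assumption}\label{a:smooth}
The true scores are $R_i=Q(\xi_i)$ for an unknown $Q\in\Q_\beta$. The $\xi_i$ are uniform on $[0,1]$, the $z_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent.
\end{assumption}

\begin{remark}
Thus the true scores are a sample from a smooth density that is bounded above and below on an interval. The constant $1/2$ only fixes the unit of the scores. By Sobolev embedding, $Q$ and $Q'$ are bounded uniformly over $\Q_\beta$.
\end{remark}

Write $\Risk(Q)=\E\|\widehat\bR-\bR\|^2$ for the error under honest reporting. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta$, $L$ and $\sigma$, unless stated otherwise.

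The Isotonic Mechanism has risk of order $n^{1/3}$ even when $Q(u)=u$. Indeed, this is its rate for equally spaced scores \cite{chatterjee}. Sorted uniform scores are within mean squared distance $O(1)$ of equally spaced ones, and projection is a contraction.

\begin{theorem}\label{t:upper}
Under Assumption \ref{a:smooth}, the Bernstein Mechanism for $\beta=2$, and the Corrected Bernstein Mechanism for $\beta\ge3$, satisfy
\[
\sup_{Q\in\Q_\beta}\Risk(Q)\lesssim n^{\frac3{5\beta+5}}.
\]
\end{theorem}

We compare these mechanisms with a much larger class.

\begin{definition}\label{d:mech}
A \emph{mechanism} consists of a message space, an honest message for each $\bR\in\R^n$, and a possibly randomized rule that maps a message and $\by$ to $\widehat\bR\in\R^n$. All maps are measurable. The mechanism is \emph{truthful} if, under independent $\mathcal N(0,\sigma^2)$ noise, the honest message is optimal for every $\bR$ and every $U$ as in Assumption \ref{a:util}.
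\end{definition}

Here the owner may know $\bR$ exactly, the message may be $\bR$ itself, and the rule may depend on $\beta$, $L$ and $\sigma$. As in \cite{su21}, the honest message describes the items and does not depend on $U$.

\begin{theorem}\label{t:lower}
Under Assumption \ref{a:smooth}, for all sufficiently large $n$, every truthful mechanism satisfies
\[
\sup_{Q\in\Q_\beta}\Risk(Q)\gtrsim n^{\frac3{5\beta+5}}.
\]
\end{theorem}

To isolate the role of incentives, we record the classical nonparametric rate \cite{stone} in the present model.

\begin{proposition}\label{p:free}
Under Assumption \ref{a:smooth}, the minimax risk over $\Q_\beta$ of estimators that observe $\by$ and $\pi^\star$ is of order $n^{1/(2\beta+1)}$.
\end{proposition}

The two exponents differ by $\frac{\beta-2}{5(\beta+1)(2\beta+1)}$. This is positive for every $\beta\ge3$, but it never exceeds $1/110$. Truthfulness therefore has a polynomial price, while most of the benefit of smoothness survives.

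\subsection{Proofs of Truthfulness and the Upper Bounds}

For vectors of the same length, write $x\succeq\tilde x$ if $\I x\ge\I\tilde x$ on $[0,1]$, with equality at $1$. This is the majorization order used in \cite{su21}.

\begin{proof}[Proof of Theorem \ref{t:truth}]
Condition on the held-out set, which we take to be empty for the Bernstein Mechanism. List the held-out noise terms by label, followed by the other noise terms in the reported order. By exchangeability, the law of this list does not depend on the report. We can therefore couple the reports $\pi^\star$ and $\pi$ so that the list is the same under both. Then $\widehat\mu$ is the same as well. The resulting vectors $x$ (under $\pi^\star$) and $\tilde x$ (under $\pi$) satisfy $x\succeq\tilde x$, because decreasing order maximizes all partial sums of the true scores.

Since $B_m$ has nonnegative weights, $B_m\I x\ge B_m\I\tilde x$. For nonincreasing $g\in\V$, integration by parts gives
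\begin{equation}\label{eq:parts}
\langle x-\tilde x,g\rangle=-\int_0^1(\I x-\I\tilde x)\,g'\ge0.
\end{equation}
Hence $\Psi(x+\psi_u)\ge\Psi(\tilde x+\psi_u)$, and so $S\ge\tilde S$ in both mechanisms.

The partial sums of $\bv^+$ form the least concave majorant of the partial sums of $\bv$ \cite{bbbb}. Thus $d_j=\sum_{i\le j}(v_i^+-\tilde v_i^+)\ge0$ for all $j$. Let $s_i$ be the right derivative of $U$ at $\tilde v_i^+$, so that $s_1\ge\dots\ge s_n\ge0$. By convexity,
\begin{equation}\label{eq:abel}
\sum_i\big[U(v_i^+)-U(\tilde v_i^+)\big]\ge\sum_is_i(v_i^+-\tilde v_i^+)=\sum_{j<n}(s_j-s_{j+1})d_j+s_nd_n\ge0 .
\end{equation}
Taking expectations finishes the proof.
\end{proof}

For the risk bounds, let $f(u)=Q(1-u)$, and let $x$ be formed under honest reporting from $k\ge n/2$ items, as in the mechanisms. We use two lemmas. The second collects standard facts about the Kantorovich operator $K_mg=(B_m\I g)'$. Here $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.

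\begin{lemma}\label{l:noise}
(i) For every finite-rank bounded operator $T$ from $L^2$ to a Hilbert space and every $p\ge1$,
\[
(\E\|T(x-f)\|^p)^{1/p}\le C_p\|T\|_{\rm HS}/\sqrt n .
\]
(ii) If $S$ is absolutely continuous on an event $\mathcal E$, then
\[
\E\big[\|\widehat\bR-\bR\|^2\mathbf 1_{\mathcal E}\big]\lesssim1+n\E\big[\|S'-f\|_2^2\mathbf 1_{\mathcal E}\big].
\]
\end{lemma}

\begin{proof}
We have $x_i=f(\tau_i)+\zeta_i$, where $\tau_1<\dots<\tau_k$ are uniform order statistics and the $\zeta_i$ are independent $\mathcal N(0,\sigma^2)$ variables. For $u\in(\frac{i-1}k,\frac ik]$, the distance $|\tau_i-u|$ is at most the Kolmogorov statistic of the sample. The Dvoretzky--Kiefer--Wolfowitz inequality therefore gives
\begin{equation}\label{eq:dkw}
(\E\|x-\zeta-f\|_\infty^p)^{1/p}\le C_p/\sqrt n.
\end{equation}
Also, $T\zeta$ is a centered Gaussian vector with $\E\|T\zeta\|^2\le\sigma^2\|T\|_{\rm HS}^2/k$. This proves (i), because Gaussian moments are comparable and the operator norm is at most the Hilbert--Schmidt norm.

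For (ii), let $\bar f_i$ be the average of $f$ on $(\frac{i-1}n,\frac in]$. The vector $\bar f$ is nonincreasing, so on $\mathcal E$,
\[
\|\bv^+-\bar f\|^2\le\|\bv-\bar f\|^2\le n\|S'-f\|_2^2.
\]
By \eqref{eq:dkw} with $k=n$, we have $\E\sum_i(R_{\pi^\star(i)}-\bar f_i)^2\lesssim1$.
\end{proof}

\begin{lemma}\label{l:kant}
For $m\ge2$, we have $\|K_m\|_{\rm HS}^2\lesssim\sqrt m$. For $g\in H^2$, we have $\|g-K_mg\|_2\lesssim(\|g'\|_2+\|g''\|_2)/m$.
\end{lemma}

\begin{proof}
Let $p_j(u)=\Pp(\mathrm{Bin}(m-1,u)=j)$. Differentiation gives $K_mg(u)=\sum_{j<m}p_j(u)\,m\int_{j/m}^{(j+1)/m}g$. Hence
\[
\|K_m\|_{\rm HS}^2=m\int_0^1\sum_jp_j^2\le m\int_0^1\max_jp_j\lesssim m\int_0^1\frac{du}{\sqrt{mu(1-u)}}\lesssim\sqrt m .
\]
Equivalently, $K_mg(u)=\E g(Y_u)$, where $mY_u$ is the sum of a $\mathrm{Bin}(m-1,u)$ variable and an independent uniform variable on $[0,1]$. We have $|\E Y_u-u|\le1/m$ and $\E(Y_u-u)^2\le1/m$. The remainder in the first-order Taylor expansion of $g(Y_u)$ at $u$ is at most $(Y_u-u)^2\mathcal Mg''(u)$, where $\mathcal M$ is the uncentered Hardy--Littlewood maximal operator. Since $\mathcal M$ is bounded on $L^2$, the second claim follows.
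\end{proof}

We also use the spline approximation theorem \cite[Chapter 6]{schumaker}: there is $g_f\in\V$ with
\begin{equation}\label{eq:approx}
\|(f-g_f)^{(j)}\|_2\lesssim N^{j-\beta}\qquad(0\le j\le\beta-1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:upper}]
For $\beta=2$, we have $S'-f=K_m(x-f)+(K_mf-f)$. The two lemmas bound the risk by a constant times $\sqrt m+n/m^2\asymp n^{1/5}$.

Now let $\beta\ge3$. Note that $N^{-\beta}\le N/\sqrt n$ and $N\lesssim n^{1/8}$.

\emph{Step 1: formula \eqref{eq:three} holds with high probability.} By Taylor's theorem, the right side of \eqref{eq:psi} is at most $\|g'\|_\infty u/(2m)$ in absolute value. Taking $g=\psi_u$ and using \eqref{eq:inverse} twice, we get
\[
\|\psi_u\|_2\le\frac{C_0N^{3/2}}{4\lambda m},\qquad\|\psi_u'\|_\infty\le\frac{C_0^2N^3}{4\lambda m}=\frac14 .
\]
Since $f'\le-1/2$, formula \eqref{eq:three} holds for all $u$ on the event $\mathcal E=\{\|(Px-f)'\|_\infty\le1/4\}$. Write
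\begin{equation}\label{eq:split}
Px-f=(g_f-f)+P(f-g_f)+P(x-f).
\end{equation}
By \eqref{eq:inverse}, \eqref{eq:approx} and the inequality $\|h\|_\infty\le\|h\|_2+\|h'\|_2$,
\[
\|(Px-f)'\|_\infty\lesssim N^{2-\beta}+N^{3/2}\|P(x-f)\|_2 .
\]
The first term tends to zero. Since $\|P\|_{\rm HS}^2\lesssim N$, the second has $L^p$ norm at most $C_pN^2/\sqrt n\lesssim C_pn^{-1/4}$ for every $p$. Thus $\Pp(\mathcal E^c)$ decays faster than any power of $n$, uniformly in $Q$.

The bounds $0\le\Psi(h)\le\|h\|_2^2$ and $\|\bv^+\|\le\|\bv\|$ show that $\E\|\widehat\bR-\bR\|^4$ grows at most polynomially in $n$. By Cauchy--Schwarz, $\mathcal E^c$ contributes $O(1)$ to the risk.

\emph{Step 2: the error on $\mathcal E$.} Differentiating \eqref{eq:three} gives
\begin{equation}\label{eq:err}
S'-f=K_m(x-f)+(\mathrm{Id}-K_m)(Px-f)+\lambda\big(\|Px\|_2^2-\widehat\mu\big).
\end{equation}
The first term has mean squared norm $O(\sqrt m/n)$.

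For $j=1,2$, equations \eqref{eq:inverse}, \eqref{eq:approx} and \eqref{eq:split} give
\[
\E\|(Px-f)^{(j)}\|_2^2\lesssim N^{2j}(N^{-2\beta}+N/n)\lesssim N^6/n.
\]
By Lemma \ref{l:kant}, the second term of \eqref{eq:err} has mean squared norm $O(N^6/(m^2n))$.

For the third term, $\widehat\mu$ has mean $\|f\|_2^2$ and variance $O(1/n)$. Moreover,
\[
\|Px\|_2^2-\|f\|_2^2=-\|f-Pf\|_2^2+2\langle Pf,x-f\rangle+\|P(x-f)\|_2^2 .
\]
By \eqref{eq:approx} and Lemma \ref{l:noise}(i), this has root mean square $O(N^2/n+n^{-1/2}+N/n)=O(n^{-1/2})$. So the third term has mean square $O(\lambda^2/n)=O(N^6/(m^2n))$.

Lemma \ref{l:noise}(ii) now gives $\Risk(Q)\lesssim\sqrt m+N^6/m^2\asymp N^{6/5}\asymp n^{3/(5\beta+5)}$.
\end{proof}

From here on, $\eta\ge0$ is a fixed smooth function supported in $[1/4,3/4]$ with $\int\eta^2=1$.

\begin{proof}[Proof of Proposition \ref{p:free}]
In this proof take $N=\lceil n^{1/(2\beta+1)}\rceil$. The choice $S=\I Px$ has risk $O(nN^{-2\beta}+N)=O(N)$, by Lemma \ref{l:noise} and \eqref{eq:approx}.

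Conversely, let $Q(u)=u+cN^{-\beta}\sum_{j=0}^{N-1}s_j\eta(Nu-j)$ with independent uniform signs $s_j$. For small $c>0$, this lies in $\Q_\beta$. Reveal the $\xi_i$, which determine $\pi^\star$. The problem then splits into $N$ independent two-point Gaussian problems. In the $j$th, the squared distance between the two mean vectors is $4c^2N^{-2\beta}\sum_i\eta(N\xi_i-j)^2$, which tends to $4c^2$ in probability. Each problem therefore has Bayes risk bounded below by a positive constant.
\end{proof}

\subsection{Proof of the Lower Bound}

Fix a truthful mechanism. Let
\[
\rho=1+\sup_{Q\in\Q_\beta}\Risk(Q),\qquad N=\lceil n^{1/(2\beta+2)}\rceil.
\]
We must show that $\rho\gtrsim N^{6/5}$, so we may assume $\rho\le N^{6/5}$.

\smallskip\noindent\textbf{The prior.} Let $e_1,\dots,e_{4N+1}$ be the functions $1$, $\sqrt2\cos2\pi lu$ and $\sqrt2\sin2\pi lu$ for $1\le l\le2N$. Put $w_j=\eta e_j$ and
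\[
Q_\theta(u)=u+\sum_j\theta_jw_j(u),\qquad|\theta_j|\le\varepsilon:=c_0N^{-\beta-1/2}.
\]
The perturbation has $H^\beta$ norm $O(N^\beta\|\theta\|)=O(c_0)$. So for a small constant $c_0$, every $Q_\theta$ lies in $\Q_\beta$, maps $[0,1]$ onto itself, and satisfies
\begin{equation}\label{eq:close}
\tfrac12\le Q_\theta'\le\tfrac32,\qquad\sup_u|Q_\theta(u)-u|\lesssim N\varepsilon\lesssim N^{-3/2}.
\end{equation}
Draw the $\theta_j$ independently from the density $p(s)=\varepsilon^{-1}\cos^2(\pi s/2\varepsilon)$ on $[-\varepsilon,\varepsilon]$, and let $\omega_j=-p'(\theta_j)/p(\theta_j)$. The $\omega_j$ are independent and centered, with variance $\pi^2/\varepsilon^2$. If $G(\theta)$ is bounded and uniformly Lipschitz in $\theta_j$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E[G\omega_j]=\E[\partial_jG].
\end{equation}
Unless indicated otherwise, expectations are over $\theta$, $\bm\xi$, $\bz$ and the mechanism's randomness, under honest reporting.

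\smallskip\noindent\textbf{The kernel of a mechanism.} For $t\in[0,1]$, define
\[
F_t=\sum_i(\widehat R_i-t)_+,\qquad D_t=\#\{i:\widehat R_i>t\},\qquad\Delta_t=D_t-n\,\Pp(R_1>t\mid\theta).
\]
Thus $F_t$ is the payoff for the utility $U(r)=(r-t)_+$, and $F_t=F_1+\int_t^1D_s\,ds$. Let $I$ be an independent uniform index in $\{1,\dots,n\}$, and set
\begin{align*}
b(t,u)&=\sigma^{-2}\E[F_t\,z_I\mid\xi_I=u],\\
J(t,u)&=\sigma^{-2}\E[D_t\,z_I\mid\xi_I=u]=-\partial_tb(t,u),\\
a(t,u)&=\sigma^{-4}\E[F_t\,Q_\theta'(\xi_I)(z_I^2-\sigma^2)\mid\xi_I=u].
\end{align*}
The function $J$ measures how the review of an item at quantile $u$ moves adjusted scores across the level $t$. The \emph{kernel} of the mechanism is its average along diagonals,
\[
\kappa(s)=\int\eta(u)\,\eta(u-s)\,J(u-s,u)\,du,
\]
which is supported in $[-1/2,1/2]$. The first lemma below uses only accuracy. The second is the only place where truthfulness enters.

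\begin{lemma}\label{l:size}
We have $\iint_{[0,1]^2}J^2\lesssim\rho$ and $\int_0^1\sup_{t\in[0,1]}\big(|a(t,u)|+|b(t,u)|\big)^2du\lesssim\rho$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:delta}
\E F_1^2\le n\rho,\qquad\int_0^1\E\Delta_t^2\,dt\lesssim n\rho .
\end{equation}
The first bound holds because $R_i\le1$, so $F_1\le\sqrt n\,\|\widehat\bR-\bR\|$.

For the second, let $\widehat H$ and $\widehat Q$ be the empirical distribution and quantile functions of $\widehat\bR$. Let $H$ be the distribution function of $R_1$ given $\theta$, which is $2$-Lipschitz on $\R$. Let $\Omega$ be the set of $(t,u)\in\R\times(0,1)$ for which exactly one of $Q_\theta(u)\le t$ and $\widehat Q(u)\le t$ holds. Its sections are the intervals between $H(t)$ and $\widehat H(t)$, and between $Q_\theta(u)$ and $\widehat Q(u)$. Since $u=H(Q_\theta(u))$,
\[
\int_\R(\widehat H-H)^2=2\iint_\Omega|u-H(t)|\le4\iint_\Omega|Q_\theta(u)-t|=2\|\widehat Q-Q_\theta\|_2^2 .
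\]
Sorting is a Euclidean contraction, so \eqref{eq:dkw} gives $\E\|\widehat Q-Q_\theta\|_2^2\lesssim\rho/n$. As $|\Delta_t|=n|\widehat H(t)-H(t)|$, this proves \eqref{eq:delta}.

Let $Z_i$ denote either $z_i$ or $Q_\theta'(\xi_i)(z_i^2-\sigma^2)$. Given $(\theta,\bm\xi)$, the $Z_i$ are independent and centered, with bounded variance. For a square-integrable variable $X$ and $h\in L^2$,
\[
n\int_0^1h(u)\E[XZ_I\mid\xi_I=u]\,du=\E\Big[X\sum_ih(\xi_i)Z_i\Big]\lesssim\sqrt{n\E X^2}\,\|h\|_2 .
\]
By duality,
\begin{equation}\label{eq:bessel}
\int_0^1\big(\E[XZ_I\mid\xi_I=u]\big)^2du\lesssim\E X^2/n .
\end{equation}
The conditional expectation is unchanged if $X=D_t$ is replaced by $X=\Delta_t$. So \eqref{eq:delta} and \eqref{eq:bessel} give the bound on $J$. Likewise,
\[
\sup_t\big|\E[F_tZ_I\mid\xi_I=u]\big|\le\big|\E[F_1Z_I\mid\xi_I=u]\big|+\int_0^1\big|\E[\Delta_sZ_I\mid\xi_I=u]\big|\,ds,
\]
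and the same two estimates give the bounds on $a$ and $b$.
\end{proof}

\begin{lemma}\label{l:ic}
For every $t\in[0,1]$, every $j$, and every smooth $\chi\ge0$ with compact support in $(0,1)$,
\begin{align}
\E[F_t\,\omega_j]&=n\int_0^1b(t,u)\,w_j(u)\,du,\label{eq:first}\\
-\int_0^1b(t,u)\,\chi'(u)\,du&\ge\int_0^1a(t,u)\,\chi(u)\,du.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Fix $t$. In this proof, constants $C$ may depend on $n$. Write $\E_{\bR}$ for expectation when the true scores are $\bR$ and the owner is honest. Define
\begin{gather*}
W(\bR)=\E_{\bR}F_t,\qquad\Gamma(\bR)=(\E_{\bR}F_t^2)^{1/2},\\
\bm b(\bR)=\sigma^{-2}\E_{\bR}[F_t\bz],\qquad A(\bR)=\sigma^{-4}\E_{\bR}[F_t(\bz\bz^\top-\sigma^2\mathrm{Id})].
\end{gather*}
Since $\rho$ is finite, $\E[\Gamma(\bR)^2\mid\theta]$ is bounded uniformly in $\theta$. Where $\Gamma$ is finite, $W$, $\bm b$ and $A$ are bounded by $C\Gamma$.

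An owner with true scores $\bR+\bh$ could send the honest message for $\bR$. Truthfulness and a change of measure give
\[
W(\bR+\bh)\ge\E_{\bR}\left[F_t\exp\left(\frac{\bh^\top\bz}{\sigma^2}-\frac{\|\bh\|^2}{2\sigma^2}\right)\right].
\]
Expand the likelihood ratio to second order in $\bh$. The remainder has $L^2$ norm at most $C\|\bh\|^3$ when $\|\bh\|\le1$. Thus, whenever $\Gamma(\bR)<\infty$,
\begin{equation}\label{eq:local}
W(\bR+\bh)-W(\bR)\ge\bm b(\bR)^\top\bh+\tfrac12\bh^\top A(\bR)\bh-C\,\Gamma(\bR)\|\bh\|^3 .
\end{equation}

To prove \eqref{eq:first}, let $G(\theta)=\E[W(\bR)\mid\theta]$ and $g_j(\theta)=\E[\sum_ib_i(\bR)w_j(\xi_i)\mid\theta]$. Both are bounded. Let $\theta'$ be obtained from $\theta$ by adding a small number $s$ to $\theta_j$, with both points in the parameter cube. Apply \eqref{eq:local} with $h_i=sw_j(\xi_i)$ and average over $\bm\xi$ to get
\[
G(\theta')-G(\theta)\ge s\,g_j(\theta)-Cs^2.
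\]
Interchanging $\theta$ and $\theta'$ shows that $G$ is Lipschitz in $\theta_j$. Using both signs of $s$ shows that $\partial_jG=g_j$ almost everywhere. Now \eqref{eq:ibp} gives \eqref{eq:first}.

To prove \eqref{eq:second}, fix $\theta$ and $i$. Let $\bar b(u)$, $\bar A(u)$ and $\bar\Gamma(u)$ be the averages of $b_i(\bR)$, $A_{ii}(\bR)$ and $\Gamma(\bR)$ over the other coordinates of $\bm\xi$, with $\xi_i=u$. These functions are integrable. For small $s>0$, put $d=Q_\theta(u+s)-Q_\theta(u)>0$. Apply \eqref{eq:local} to the change of $\xi_i$ from $u$ to $u+s$, and to the reverse change. Add the two inequalities, average, and divide by $d$. For almost every $u$, this gives
\[
\bar b(u+s)-\bar b(u)\ge\frac d2\big[\bar A(u)+\bar A(u+s)\big]-Cd^2\big[\bar\Gamma(u)+\bar\Gamma(u+s)\big].
\]
Multiply by $\chi(u)/s$, integrate, and let $s\downarrow0$. Translation is continuous in $L^1$, so $-\int\bar b\chi'\ge\int Q_\theta'\bar A\chi$. Averaging over $\theta$ and $i$ gives \eqref{eq:second}.
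\end{proof}

\begin{lemma}\label{l:kernel}
The kernel has the following properties, where norms are taken on $[-1/2,1/2]$.
\begin{enumerate}
\item[(i)] $\|\kappa\|_2^2\lesssim\rho$.
\item[(ii)] $\kappa\ge-C_1\sqrt\rho$ almost everywhere, for a constant $C_1>0$.
\item[(iii)] For every even trigonometric polynomial $\varphi$ of period $1$ and degree at most $2N$,
\[
\left|\int\kappa\varphi-\E\int_0^1\eta(u)\,\eta(Q_\theta(u))\,\varphi(u-Q_\theta(u))\,du\right|\lesssim\|\varphi\|_2\sqrt{\rho/N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma \ref{l:size} and Cauchy--Schwarz.

For (ii), let $\varphi\ge0$ be smooth and put $\Phi(t,u)=\eta(t)\eta(u)\varphi(u-t)$. Then
\[
\int\kappa\varphi=\iint\Phi J=\iint b\,\partial_t\Phi,
\qquad
\partial_t\Phi=-\partial_u\Phi+\big[\eta'(t)\eta(u)+\eta(t)\eta'(u)\big]\varphi(u-t).
\]
By \eqref{eq:second} with $\chi=\Phi(t,\cdot)$, we have $-\iint b\,\partial_u\Phi\ge\iint a\Phi$. Lemma \ref{l:size} then gives
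\[
\int\kappa\varphi\ge-C\|\varphi\|_1\int_0^1\sup_t\big(|a(t,u)|+|b(t,u)|\big)\,du\ge-C_1\sqrt\rho\,\|\varphi\|_1 .
\]
Since $\varphi\ge0$ is arbitrary, (ii) follows.

For (iii), multiply \eqref{eq:first} by $w_j'(t)$ and integrate by parts in $t$:
\[
\int_0^1w_j(t)\E[D_t\omega_j]\,dt=n\iint w_j(t)\,w_j(u)\,J(t,u)\,dt\,du .
\]
On the other hand, $\int_0^1w_j(t)\,\Pp(R_1>t\mid\theta)\,dt=\int_0^1(\I w_j)(Q_\theta(u))\,du$. Apply \eqref{eq:ibp} to this function of $\theta$ and subtract. We obtain
\begin{equation}\label{eq:repro}
\iint w_j(t)w_j(u)J(t,u)\,dt\,du-\E\int_0^1w_j(Q_\theta(u))\,w_j(u)\,du=\frac1n\int_0^1w_j(t)\E[\Delta_t\omega_j]\,dt .
\end{equation}
Write $\varphi(u-t)=\sum_j\gamma_je_j(u)e_j(t)$, where $\sum_j\gamma_j^2=\|\varphi\|_2^2$. Multiply \eqref{eq:repro} by $\gamma_j$ and sum over $j$. The left side becomes the difference in (iii). The $w_j$ are uniformly bounded, and Bessel's inequality gives $\sum_j(\E[\Delta_t\omega_j])^2\le\pi^2\varepsilon^{-2}\E\Delta_t^2$. By \eqref{eq:delta}, the right side is $O(\|\varphi\|_2\,\varepsilon^{-1}\sqrt{\rho/n})$. Finally, $\varepsilon\sqrt n\asymp\sqrt N$.
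\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Consider the even trigonometric polynomials
\[
\varphi_0(s)=\left(\frac{\sin\pi Ns}{N\sin\pi s}\right)^4,\qquad\varphi_1(s)=\varphi_0(s)\sin^2\pi s,
\]
of degrees $2N-2$ and $2N-1$. On $[-1/2,1/2]$ we have $0\le\varphi_0(s)\le\min\{1,(2Ns)^{-4}\}$. Hence
\[
\|\varphi_0\|_2\lesssim N^{-1/2},\qquad\|\varphi_1\|_2\lesssim N^{-5/2},\qquad\|\varphi_1\|_1\lesssim N^{-3}.
\]
By \eqref{eq:close}, the expectation in Lemma \ref{l:kernel}(iii) tends to $\int\eta^2=1$ for $\varphi_0$, and it is $O(N^{-3})$ for $\varphi_1$. Recall that $1\le\rho\le N^{6/5}$. For large $n$, it follows that
\[
\int\kappa\varphi_0\ge\frac12,\qquad\int\kappa\varphi_1\lesssim\sqrt\rho\,N^{-3}.
\]
Let $q=(\kappa+C_1\sqrt\rho)\varphi_0$ on $[-1/2,1/2]$. By Lemma \ref{l:kernel}(ii), $q\ge0$. Using Lemma \ref{l:kernel}(i) and $s^2\le\sin^2\pi s$, we get
\[
\int q\ge\frac12,\qquad\int q^2\lesssim\rho,\qquad\int s^2q(s)\,ds\lesssim\sqrt\rho\,N^{-3}.
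\]
For any $r>0$, split the first integral at $|s|=r$:
\[
\frac12\le\sqrt{2r}\,\|q\|_2+r^{-2}\int s^2q(s)\,ds\le C\sqrt{r\rho}+Cr^{-2}\sqrt\rho\,N^{-3}.
\]
Choose $r=1/(16C^2\rho)$, so that the first term on the right equals $1/4$. Then $\rho^{5/2}\gtrsim N^3$. That is, $\rho\gtrsim N^{6/5}\ge n^{3/(5\beta+5)}$.
\end{proof}

\section{Extensions}

This section explains why smoothing alone cannot reach the optimal rate, and then varies some of the assumptions.

\smallskip\noindent\textbf{Mechanisms that preserve majorization.} Consider mechanisms of the form $\widehat R_{\pi(i)}=T_i(y_{\pi(1)},\dots,y_{\pi(n)})$, where $T$ takes values in the nonincreasing vectors. Call such a mechanism \emph{majorization-preserving} if $\bx\succeq\tilde\bx$ implies $\sum_{i\le k}T_i(\bx)\ge\sum_{i\le k}T_i(\tilde\bx)$ for all $k$. This is the property on which the proof in \cite{su21} rests. The Bernstein Mechanism has it, and attains $n^{1/5}$ on every $\Q_\beta$ because $\Q_\beta\subset\Q_2$. No mechanism of this kind does better.

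\begin{theorem}\label{t:sat}
Under Assumption \ref{a:smooth}, for every $\beta\ge2$ and all sufficiently large $n$, every majorization-preserving mechanism satisfies $\sup_{Q\in\Q_\beta}\Risk(Q)\gtrsim n^{1/5}$.
\end{theorem}

\begin{proof}
Define $\rho$ as before and let $\delta=\sqrt{\rho/n}$. We may assume $\rho\le n^{1/5}$. Let $V_j(u)=u^j(1-u)$ for $j=1,2,3$, and take
\[
Q(1-u)=f_\theta(u)=1-u+\sum_{j=1}^3\theta_jV_j'(u).
\]
Give the $\theta_j$ the cosine prior above, now with a small fixed $\varepsilon$. Under honest reporting, after relabeling the noise, $x_i=f_\theta(\tau_i)+z_i$ with uniform order statistics $\tau_i$. Put
\[
X_k=\sum_{i\le k}\big[T_i(\bx)-f_\theta(\tau_i)\big],\qquad b_{ki}=\sigma^{-2}\E[X_kz_i],\qquad p_{ki}=b_{ki}-b_{k,i+1}.
\]
Then $\E X_k^2\le n\rho$. Adding $s$ to $x_i$ and subtracting it from $x_{i+1}$ changes $\E\sum_{l\le k}T_l$ at rate $p_{ki}$ at $s=0$. Since the mechanism preserves majorization, $p_{ki}\ge0$.

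Differentiating the Gaussian likelihood and using \eqref{eq:ibp}, we get
\[
\sigma^{-2}\E\Big[X_k\sum_{i=1}^nV_j'(\tau_i)z_i\Big]-\sum_{i\le k}\E V_j'(\tau_i)=\E[X_k\omega_j]=O(\sqrt{n\rho}).
\]
Replace each $V_j'(\tau_i)$ by $n[V_j(\frac in)-V_j(\frac{i-1}n)]$. The squared changes have expected sum $O(1)$, so by Cauchy--Schwarz the left side changes by $O(\sqrt{n\rho})$. Since $V_j(0)=V_j(1)=0$, summation by parts gives
\[
\sum_{i<n}p_{ki}V_j(i/n)=V_j(k/n)+O(\delta).
\]
Let $q_{ki}=p_{ki}V_1(i/n)$. By linearity, the last identity also applies to $V_1(u)(u-k/n)^2$. So for $n/4\le k\le3n/4$ and large $n$,
\[
\sum_iq_{ki}\ge\frac16,\qquad\sum_iq_{ki}(i-k)^2\lesssim n^2\delta .
\]
Choose an integer $d\asymp n\sqrt\delta$ large enough that $\sum_{|i-k|\ge d}q_{ki}\le1/24$ for all such $k$. Since $V_1\le1/4$, it follows that $\sum_{|i-k|<d}p_{ki}\ge1/2$.

Now let $l=k+4d$, with $[k-2d,l]\subset[n/4,3n/4]$. For each of the $d$ indices $i\in(k-2d,k-d]$,
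\[
b_{ki}-b_{k,i+3d}\ge\frac12,\qquad b_{li}-b_{l,i+3d}\le\frac{16}3\cdot\frac1{24}<\frac14 .
\]
These $d$ pairs of indices are disjoint. By Bessel's inequality and Cauchy--Schwarz,
\[
\frac d{32}\le\sum_i(b_{li}-b_{ki})^2\le\frac{\E(X_l-X_k)^2}{\sigma^2}\le\frac{4d}{\sigma^2}\sum_{k<i\le l}\E\big[T_i(\bx)-f_\theta(\tau_i)\big]^2 .
\]
Each such window $(k,l]$ thus contributes at least $\sigma^2/128$ to the risk. As $d=o(n)$, we can choose order $n/d$ disjoint windows. Therefore $\rho\gtrsim\delta^{-1/2}=(n/\rho)^{1/4}$, which is the claim.
\end{proof}

\smallskip\noindent\textbf{Strict incentives.} Suppose the noise is Gaussian as in Assumption \ref{a:smooth}, $U$ is strictly increasing, and expected utilities are finite. Then, for large $n$, every incorrect ranking is strictly worse in the Corrected Bernstein Mechanism. To see this, use the coupling in the proof of Theorem \ref{t:truth}. With positive probability, both members of some inverted pair are retained, so that $x\ne\tilde x$. The noise has full support, so with positive conditional probability $\|\tilde x-(1-u)\|_2\le4/n$. In that case \eqref{eq:inverse} gives $(P\tilde x)'<0$. Then \eqref{eq:parts} is strict at the maximizer $g=P\tilde x$. Since $\psi_1=0$, we get $S(1)>\tilde S(1)$, and the term $s_nd_n$ in \eqref{eq:abel} is positive.

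\smallskip\noindent\textbf{Unknown noise level.} The Bernstein Mechanism does not use $\sigma$. The corrected version uses it only to form $\widehat\mu$. Suppose each $y_i$ is the average of two independent $\mathcal N(R_i,2\sigma^2)$ reviews. Then $y_i^2-\sigma^2$ may be replaced by the product of these two reviews. The new $\widehat\mu$ still does not depend on the report, and it has mean $\|f\|_2^2$, variance $O(1/n)$ and a bounded fourth moment. The proofs of Theorems \ref{t:truth} and \ref{t:upper} apply unchanged.

\smallskip\noindent\textbf{Scores that are not smooth.} The Bernstein Mechanism remains consistent for any fixed $\bR$ whose range is at most $V$. Let $f$ be the step function of the sorted scores. Up to an additive constant, $f$ is a nonnegative combination of indicators $\mathbf 1_{[0,s]}$ with total weight at most $V$. Chebyshev's inequality for $Y_u$ gives
\[
|K_m\mathbf 1_{[0,s]}(u)-\mathbf 1_{[0,s]}(u)|\le\min\{1,\ m^{-1}(u-s)^{-2}\}.
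\]
Hence $\|K_mf-f\|_2\le2Vm^{-1/4}$. Under the same Gaussian noise, the risk is at most $4nV^2/\sqrt m+C\sigma^2\sqrt m$, which is $O(n^{4/5})$ for fixed $V$.

\section{Discussion}

We have determined the best accuracy of truthful owner-assisted scoring for smooth quality distributions. The rate $n^{1/3}$ can be lowered to $n^{3/(5\beta+5)}$ without weakening the truthfulness guarantee of \cite{su21}. No truthful mechanism lowers it further, even if the owner reports her exact scores. A ranking is therefore enough for the optimal rate, although projecting onto it is not.

The results have limitations. They are asymptotic, and we make no claim about the constants for the portfolio sizes seen at conferences. Our mechanisms are also tuned to a smoothness class. Unlike the Isotonic Mechanism, they are not guaranteed to improve on the raw scores for every $\bR$, and our bound for arbitrary bounded scores is weaker than $n^{1/3}$.

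Two questions seem most natural. First, for $\beta\ge3$ we center the payment using either a known noise variance or replicated reviews. We do not know the optimal exponent with one review per item and unknown variance. Theorems \ref{t:upper} and \ref{t:lower} place it between $3/(5\beta+5)$ and $1/5$. Second, we do not know whether a single truthful mechanism can attain the optimal rate for several values of $\beta$ at once. Choosing the amount of smoothing from the ranked reviews would give the owner a new way to influence her scores.

\begin{thebibliography}{99}\small
\bibitem{bbbb} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.
\bibitem{bartlett} M.~S. Bartlett. Statistical estimation of density functions. \emph{Sankhy\=a A}, 25, 1963.
\bibitem{bhat} A.~Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8, 1946.
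\bibitem{chatterjee} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Annals of Statistics}, 42, 2014.
\bibitem{frankel} A.~Frankel. Aligned delegation. \emph{American Economic Review}, 104, 2014.
\bibitem{gl} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{js} M.~O. Jackson and H.~F. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75, 2007.
\bibitem{korovkin} P.~P. Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.
\bibitem{mammen} E.~Mammen. Estimating a smooth monotone regression function. \emph{Annals of Statistics}, 19, 1991.
\bibitem{ms} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70, 2002.
\bibitem{rochet} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16, 1987.
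\bibitem{savage} L.~J. Savage. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association}, 66, 1971.
\bibitem{schumaker} L.~L. Schumaker. \emph{Spline Functions: Basic Theory}. Third edition, Cambridge University Press, 2007.
\bibitem{stone} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1982.
\bibitem{su21} W.~J. Su. You are the best reviewer of your own papers: An owner-assisted scoring mechanism. \emph{NeurIPS}, 2021. arXiv:2110.14802.
\bibitem{su22} W.~J. Su. You are the best reviewer of your own papers: The Isotonic Mechanism. arXiv:2206.08149.
\bibitem{tenbusch} A.~Tenbusch. Nonparametric curve estimation with Bernstein estimates. \emph{Metrika}, 45, 1997.
\bibitem{wen} G.~G. Wen, B.~Su, N.~Collina, Z.~Deng, and W.~J. Su. Recommending best paper awards for ML/AI conferences via the Isotonic Mechanism. arXiv:2601.15249.
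\bibitem{wu} J.~Wu, H.~Xu, Y.~Guo, and W.~J. Su. An isotonic mechanism for overlapping ownership. arXiv:2306.11154.
\bibitem{ysf} Y.~Yan, W.~J. Su, and J.~Fan. Isotonic Mechanism for exponential family estimation in machine learning peer review. arXiv:2304.11160.
\end{thebibliography}

\end{document}
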